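# EXACT LIMITS OF STATE PRICE DENSITY ESTIMATION FOR LOG-NORMAL MIXTURES WITH OPTIMALLY CHOSEN STRIKES

Claude

*Autonomous unpublished manuscript*

We study how accurately $n$ call prices with i.i.d. normal errors can determine a state price density that is a nonparametric mixture of log-normals, with bounded locations and scales in a nondegenerate interval $[\underline\sigma,\bar\sigma]$. On a bounded interval away from zero, the minimax integrated squared error over all estimates and all choices of strikes, including sequential ones, is asymptotic to a constant times $(\ln n)^{5/2}/n$. The constant is explicit and involves a complete elliptic integral. We also find the exact risk when the log strikes are confined to a range that diverges more slowly than $\sqrt{\ln n}$. For a fixed range, we show that the rate $\ln^4 n/n$ stated by Yuan (2009) fails, even at a fixed density. On the whole half-line no power of $\ln n$ suffices: the best risk is $n^{-1}\exp\{(c+o(1))\sqrt{\ln n}\}$ with an explicit $c>0$.

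**1. Introduction.** After division by the discount factor, a European call with strike $X$ is worth $\int (S-X)_+f(S)\,dS$, where $f$ is the state price density. Differentiating twice in $X$ returns $f$ [Breeden and Litzenberger (1978)]. With noisy prices and finite smoothness, this differentiation costs a power of the sample size [Aït-Sahalia and Duarte (2003)]. Sharp polynomial rates for Sobolev densities under Wasserstein loss were recently obtained by Lim and Zhang (2026).

Yuan (2009) proposed least squares over nonparametric location–scale mixtures of log-normals, a model in which differentiation should cost only logarithmic factors. His Theorem 3.2 states that

$$\int_\Omega(\hat f_n-f)^2=O_p(\ln^4 n/n)\tag{1.1}$$

whenever the density of the strikes is bounded below on the open set $\Omega$. No lower bound was given.

We determine how far (1.1) can be improved. The answer depends on the strikes *outside* $\Omega$. If strikes may be placed anywhere, the exponent $4$ can be lowered to $5/2$ and no further, and we find the best constant. If the log strikes must lie in $[-R_n,R_n]$, a minimax risk of order $\ln^4n/n$ is attainable exactly when $R_n$ is at least of order $(\ln n)^{1/5}/\ln\ln n$. For strikes uniform on a fixed interval, (1.1) is false.

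The closest earlier work concerns analytic classes. The rate $\ln n/(n\ln\ln n)$ for an entire function observed on a fixed interval appears in Ibragimov (2001); see also Zhu (2021) and, for extrapolation, Batenkov, Demanet and Mhaskar (2019). Golubev, Levit and Tsybakov (1996) obtained exact constants for analytic functions in Gaussian noise. Kim (2014) proved sharp lower bounds for normal location mixtures under direct sampling. We follow the usual pattern of this literature, pairing a sinc-type kernel with the van Trees inequality [Gill and Levit (1995)].

The new difficulty is to find the cutoff frequency. Fourier decay alone suggests $\sqrt{\ln n}/\underline\sigma$. That value is too small for narrow ranges of strikes and too large for wide ones. We find the correct value by a two-sided estimate for Laplace transforms of measures on an interval. The conformal map that we use is classical in Zolotarev's problem [see Beckermann and Townsend (2017)], and the associated operator is studied by Lederman and Rokhlin (2015). We also borrow moment matching from Ghosal and van der Vaart (2001), the Gaussian-damped sinc kernel from Qian (2003), and square-root allocation of design points from Müller (1984).

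Section 2 sets out the model and an estimate. The results are in Section 3, some limitations are discussed in Section 4, and the Appendix contains the proofs.

**2. Method.** Fix $M>0$ and $0<\underline\sigma<\bar\sigma<\infty$. Put $v_0=\underline\sigma^2$ and $v_1=\bar\sigma^2$, and let $\mathcal G$ be the set of probability measures on $\Theta=[-M,M]\times[v_0,v_1]$. Write $\phi_v$ for the $N(0,v)$ density. Yuan's class consists of the densities

$$f_G(S)=S^{-1}\int\phi_v(\ln S-\mu)\,dG(\mu,v),\qquad G\in\mathcal G .$$

The call price at log strike $x$ is $g_G(x)=\int g(x;\mu,v)\,dG$, where $g(x;\mu,v)=\int(e^y-e^x)_+\phi_v(y-\mu)\,dy$. With $D=\partial_x^2-\partial_x$, direct differentiation gives

$$Dg=(\partial_\mu^2-\partial_\mu)g=e^x\phi_v(x-\mu)=e^{\mu+v/2}\phi_v(x-\mu-v).\tag{2.1}$$

Thus $f_G(e^x)=e^{-2x}Dg_G(x)$. If an estimate is written as $\hat f(e^x)=e^{-2x}\hat q(x)$, then

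$$\int_\Omega(\hat f-f_G)^2=\int_I\omega\,(\hat q-Dg_G)^2,\qquad I=\ln\Omega,\quad \omega(x)=e^{-3x}.\tag{2.2}$$

We observe

$$Y_i=g_G(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent $N(0,\nu^2)$ errors and fixed $\nu>0$. A *design* chooses each $x_i$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random element independent of the errors. Fixed and i.i.d. strikes are special cases. Define

$$\mathcal R_n(\Omega,R)=\inf_{\text{designs with }|x_i|\le R}\ \inf_{\hat f}\ \sup_{G\in\mathcal G}E_G\int_\Omega(\hat f-f_G)^2 .$$

Throughout, $L=\ln n$ and

$$K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}},\qquad \kappa=\underline\sigma^2/\bar\sigma^2 .$$

We consider two cases, each with its own cutoff frequency:

$$W=\Big(\frac{L}{v_0K}\Big)^{1/2}\quad\text{(unrestricted strikes)},\tag{2.3}$$

$$W=\frac{k}{R_n},\quad k=\frac{L}{\ln(L/R_n^2)}\quad\text{(restricted strikes: } |x_i|\le R_n=o(\sqrt L)).\tag{2.4}$$

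Our estimate corrects least squares by smoothing its residuals. Draw the log strikes independently from a density $p_n$. Let $\tilde g$ be the least squares fit over $\{g_G:G\in\mathcal G\}$ to the first $N=\lfloor n/L\rfloor$ observations. For a small $\delta>0$ put

$$h(x)=\frac{\sin Bx}{\pi x}e^{-\beta x^2},\qquad B=(1+3\delta)W,$$

with $\beta=1$ in the unrestricted case and $\beta=W/\sqrt{R_n}$ in the restricted case. Set

$$\hat q(x)=D\tilde g(x)+\frac1{n-N}\sum_{i>N}\frac{Y_i-\tilde g(x_i)}{p_n(x_i)}\,(Dh)(x-x_i).\tag{2.5}$$

The set $\{f_G\}$ is convex and compact in $L^2(\Omega)$. Projecting onto it turns the resulting $\hat f$ into a proper mixture density without increasing the loss.

**3. Theoretical properties.** In the first three theorems, $\Omega$ is a nonempty open interval with compact closure in $(0,\infty)$.

THEOREM 3.1. (i) *As $n\to\infty$,*

$$\mathcal R_n(\Omega,\infty)\sim\frac{\nu^2}{5\pi n}\Big(\int_\Omega S^{-5/2}dS\Big)^2\Big(\frac{\ln n}{\underline\sigma^2K}\Big)^{5/2}.$$

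(ii) *Suppose that the strikes are i.i.d. with density $\rho$. Assume that the log strike density $p(x)=e^x\rho(e^x)$ is continuous and positive, and that $\ln p(x)=o(x^2)$ as $|x|\to\infty$. Then*

$$\inf_{\hat f}\sup_{G\in\mathcal G}E_G\int_\Omega(\hat f-f_G)^2\sim\frac{\nu^2}{5\pi n}\int_\Omega\frac{dS}{S^5\rho(S)}\,\Big(\frac{\ln n}{\underline\sigma^2K}\Big)^{5/2}.$$

The infimum over $\rho$ of the constant in (ii) is the constant in (i), so sequential choice of strikes gains nothing to first order. The value of $M$ does not enter. Since $K>\pi/2$, the risk is less than a third of the variance incurred at the cutoff $\sqrt{\ln n}/\underline\sigma$.

Next we find the cost of having no distant strikes.

THEOREM 3.2. *Let $R_n=o(\sqrt{\ln n})$ and $\ln\Omega\subset[-R_n,R_n]$. Then*

$$\mathcal R_n(\Omega,R_n)\ge(1+o(1))\frac{\nu^2}{5\pi n}\Big(\int_\Omega S^{-5/2}dS\Big)^2\Big(\frac{\ln n}{R_n\ln(R_n^{-2}\ln n)}\Big)^5 .$$

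*If also $R_n\to\infty$, the two sides are asymptotically equal.*

The risk is monotone in $R$. Hence, for ranges containing $\ln\Omega$,

$$\mathcal R_n(\Omega,R_n)=O(\ln^4n/n)\quad\Longleftrightarrow\quad\liminf_n\frac{R_n\ln\ln n}{(\ln n)^{1/5}}>0 .$$

A minimax bound does not by itself contradict (1.1), which is a statement in probability about one density. The following result does.

THEOREM 3.3. *Let the strikes be i.i.d. uniform on a compact subinterval of $(0,\infty)$ containing $\Omega$. Let the true $G_0\in\mathcal G$ have a density bounded away from zero on $\Theta$. If $\hat f_n$ is a least squares estimate over $\mathcal G$, then for some $c>0$,*

$$P\left\{\int_\Omega(\hat f_n-f_{G_0})^2\ge\frac cn\Big(\frac{\ln n}{\ln\ln n}\Big)^5\right\}\to1 .$$

The proof of (1.1) in Yuan (2009) uses Kolmogorov's interpolation inequality on $\Omega$ without a lower order term. On a bounded interval that form fails, as a quadratic polynomial shows. His result for the call price itself is not affected.

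Finally, we consider the entire density.

THEOREM 3.4. *As $n\to\infty$,*

$$\mathcal R_n((0,\infty),\infty)=\frac1n\exp\Big\{(3+o(1))\,\bar\sigma\sqrt{\frac{\ln n}{K}}\Big\}.$$

*Least squares over $\mathcal G$ with i.i.d. Cauchy log strikes attains this bound.*

The extra loss comes from small values of $S$, where the weight in (2.2) is large. The constant $K$ appears again because the Fourier transform exchanges $v$ and $1/v$, which leaves $\kappa$ unchanged.

All the minimax lower bounds use small perturbations of one mixing distribution, and these perturbations preserve its forward price. The bounds therefore persist if that forward price is known.

**4. Conclusions.** In the log-normal mixture model, distant strikes change the rate at which the density can be estimated near the money. The best logarithmic factor is $(\ln n)^{5/2}$ with unrestricted strikes, and it is at least of order $(\ln n/\ln\ln n)^5$ with a fixed range.

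These results are first order asymptotics in $\ln n$, and we make no claim about their accuracy at practical sample sizes. They assume a constant error variance and $\underline\sigma<\bar\sigma$. We have not determined the constant when $R_n$ is of exact order $\sqrt{\ln n}$, nor whether uncorrected least squares attains the risk in Theorem 3.1.

## APPENDIX

Fix $\delta\in(0,1/2)$ and take $n$ large. Positive constants $c,C$ may change from line to line and may depend on $\delta$, but not on $n$ or on the mixing distributions over which a supremum is taken. A quantity is *negligible* if it is $O(L^{-m})$ for every $m$. We write $q^\wedge(\xi)=\int q(x)e^{-i\xi x}dx$.

In the unrestricted case put $\mathcal X=\mathbb R$ and $R=3\sqrt{v_1L}$. In the restricted case put $R=R_n$ and $\mathcal X=[-R,R]$. Then $R$ is bounded below and

$$k/R^2\to\infty,\qquad (k/R^2)^k=n^{1+o(1)},\qquad C^k=n^{o(1)},\qquad k\ge cL/\ln L.\tag{A.1}$$

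In both cases $c\sqrt L\le W\le CL$.

We use two classical inequalities for a polynomial $P$ of degree $m$. Markov's inequality states that $\sup|P'|\le2m^2|I'|^{-1}\sup|P|$ on an interval $I'$. The Bernstein–Walsh inequality states that

$$|P(z)|\le e^{m\Psi(z/R)}\sup_{[-R,R]}|P|,\qquad\Psi(z)=\ln|z+\sqrt{z^2-1}|\ge0 .\tag{A.2}$$

Here $\Psi(z)\le|z|$ everywhere, and $\Psi(z)\le(1+o(1))|\operatorname{Im}z|$ as $z\to0$.

Let $\Delta=g_G-g_{G'}$ with $G,G'\in\mathcal G$. By the Black–Scholes formula, $\Delta$ is uniformly bounded on $\mathbb R$ and entire, with $|\Delta(z)|\le Ce^{C|z|^2}$. Its $j$th Taylor coefficient is therefore at most $C(C/j)^{j/2}$. Summing on $|z|\le2R$ and using Cauchy's estimates, its Taylor polynomial $P_m$ satisfies

$$\|\Delta-P_m\|_{C^3[-R,R]}\le C(CR^2/m)^{m/2},\qquad m\ge CR^2 .\tag{A.3}$$

This is at most $n^{-2}$ for some $m=m_0=O(L)$. By Markov's inequality, for any interval $I'\subset[-R,R]$ of length bounded below,

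$$\|\Delta\|_{C^3(I')}\le L^C\Big(\sup_{I'}|\Delta|+n^{-2}\Big).\tag{A.4}$$

Put $\eta=\eta(\Delta)=\sup_{[-R,R]}|\Delta|+n^{-1/2}$. In the unrestricted case, normal tail bounds and put–call parity give $\Delta(x)=O(n^{-2})$ for $x>R$ and $\Delta(x)=\Delta(-R)+O(n^{-2})$ for $x<-R$. Thus $\sup_{\mathcal X}|\Delta|\le C\eta$ in both cases.

LEMMA A.1. *Let $\Delta$ be the error of the least squares fit to $N$ observations, where $n/(2L)\le N\le n$ and the log strikes are i.i.d. in $\mathcal X$. Then*

$$\sum\Delta(x_i)^2\le2\sum\varepsilon_i\Delta(x_i),\qquad E\sum\varepsilon_i\Delta(x_i)\le CL .$$

*If the design density is at least $p_*\ge n^{-1/2}$ on an interval $I'$ as in (A.4), then $E\sup_{I'}\Delta^2\le L^C/(np_*)$.*

PROOF. The first inequality follows by comparing the fit with the truth. Every $\Delta$ is within $Cn^{-2}$, uniformly on $\mathcal X$, of the space spanned by $1_{\{x<-R\}}$ and $x^j1_{\{|x|\le R\}}$, $j\le m_0$. Let $Z$ be the length of the projection of the error vector $\varepsilon$ on this space, evaluated at the $x_i$. Then $EZ^2\le CL$. The sum $Y=\sum\varepsilon_i\Delta(x_i)$ satisfies $Y\le Z\sqrt{2Y}+Cn^{-3/2}|\varepsilon|$. Hence $Y\le2Z^2+Cn^{-3/2}|\varepsilon|$ and $EY\le CL$.

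Divide $I'$ into $\lceil L^3\rceil$ equal cells. By Chernoff's bound, outside an event of probability $O(n^{-2})$ each cell contains at least $cNp_*L^{-3}$ design points. By Markov's inequality, $|P_{m_0}|\ge\frac12\sup_{I'}|P_{m_0}|$ throughout some cell. So outside that event,

$$\sup_{I'}\Delta^2\le CL^3(Np_*)^{-1}\sum\Delta(x_i)^2+Cn^{-4}.$$

On the event itself $\Delta$ is bounded. □

The next lemma is the source of the elliptic integral. It shows that $L/(2\gamma)$ is the point up to which a Laplace transform can be prescribed at the noise level, and beyond which it is forced to be smaller than that level.

LEMMA A.2. *Let $J=[t_0,t_1]\subset(0,\infty)$ with $t_0/t_1=\kappa$, and put $\gamma=t_0K$.*

(a) *Let $F=F_n$ be real and smooth, with compact support in $(0,(1-\delta)L/(2\gamma)]$ and $\|F^{(j)}\|_1\le C_jL^{1-j/2}$ for all $j\ge0$. There is a real function $u$ on $J$ with $\|u\|_\infty\le n^{1/2-\delta/5}$ such that*

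$$\sup_{w\ge0}\,(1+w)^m\Big|\frac{d^j}{dw^j}\Big\{F(w)-\int_Je^{-tw}u(t)\,dt\Big\}\Big|$$

*is negligible for $j=0,1,2$ and every fixed $m$.*

(b) *Let $j\in\{0,1\}$ and*

$$F(w)=\int\sum_{l\ge0}\frac{(rw)^l}{(2l+j)!}\,e^{-tw}\,d\lambda(r,t),\qquad w\ge0,$$

*where $\lambda$ is a signed measure on $[-C,C]\times J$ of total variation at most $C$. Put $w_*=(1+\delta)L/(2\gamma)$. There are constants $\varrho,c>0$ such that*

$$\Big(\int_{w_*}^\infty F(w)^2e^{2\varrho(w-w_*)}dw\Big)^{1/2}\le Cn^{-c}\big(\|F\|_{L^2(0,\infty)}+n^{-1/2}\big).$$

PROOF. Consider the Schwarz–Christoffel integral

$$\Phi(s)=\int_0^s\{(1-z^2/t_0^2)(1-z^2/t_1^2)\}^{-1/2}dz,\qquad\Phi'(0)=1 .$$

It maps the first quadrant onto a rectangle $(0,\gamma)\times(0,\gamma')$. The imaginary axis goes to the left side, $[0,t_0]$ to the bottom, $J$ to the right side and $[t_1,\infty)$ to the top. By reflection, $e^{\pi\Phi/\gamma'}$ maps $H\setminus J$ conformally onto an annulus, where $H$ is the right half-plane.

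Call $T$ *admissible* if it is a positive integer multiple of $\pi/\gamma'$. Then $e^{T\Phi}$ is single-valued, bounded and analytic on $H\setminus J$. Its modulus is $1$ on the imaginary axis and $e^{\gamma T}$ on both sides of $J$.

(a) Take an admissible $T=(1-\delta/2)L/(2\gamma)+O(1)$, so that $F$ vanishes beyond $(1-\delta/2)T$. Write $\Phi(iy)=i\varphi(y)$. Choose a fixed smooth compactly supported cutoff $\zeta$, equal to one near $0$, on whose support $\varphi'\ge1-\delta/4$. Let $A(y)=\int F(w)e^{iyw}dw$. The derivative bounds show that $\int(1+y^2)|(1-\zeta)A|\,dy$ is negligible.

Define the Schwartz function

$$U(\tau)=\frac1{2\pi}\int\zeta(y)A(y)e^{-iT\varphi(y)-iy\tau}dy .$$

We have $\|U\|_\infty\le CL$. After inserting the definition of $A$, the phase has $y$-derivative $w-\tau-T\varphi'(y)\le-\delta T/4-\tau$, and its higher derivatives are $O(T)$. Repeated integration by parts gives

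$$|U^{(j)}(\tau)|\le C_{j,m}L\,(T+|\tau|)^{-m},\qquad\tau\ge-1,$$

for all $j$ and $m$.

Let $U_-$ be $U$ times a fixed smooth function equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Every Sobolev norm of $U-U_-$ is negligible. The function $V(s)=\int U_-(\tau)e^{s\tau}d\tau$ is analytic in $H$ and continuous on its closure. For each $n$ it is $O(|s|^{-4})$ there, and on $J$ it satisfies $|V|\le CL$. By Fourier inversion,

$$F(w)-\frac1{2\pi i}\int_{-i\infty}^{i\infty}V(s)e^{T\Phi(s)}e^{-sw}ds$$

and its first two derivatives are uniformly negligible.

For $w\ge0$, close the contour in $H$ and shrink it onto $J$. The integral term becomes $\int_Je^{-tw}u(t)\,dt$ with $|u|\le CLe^{\gamma T}\le n^{1/2-\delta/5}$. Replace $u$ by its real part. The weight $(1+w)^m$ is harmless for $w\le L^2$. For $w>L^2$, $F$ vanishes, while the integral and its derivatives are $O(\sqrt n\,e^{-t_0w})$.

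(b) For $\operatorname{Re}s<t_0$,

$$A(s)=\int_0^\infty F(w)e^{sw}dw=\int\sum_{l\ge0}\frac{r^l\,l!}{(2l+j)!\,(t-s)^{l+1}}\,d\lambda .$$

This extends analytically off $J$, and $|A(s)|\le Cd^{-1}e^{C/d}$ at distance $d$ from $J$. Take an admissible $T=(1+\delta/2)L/(2\gamma)+O(1)$ and put $Q=Ae^{-T\Phi}$. On the fixed closed curve $\Gamma=\{\operatorname{Re}\Phi=\gamma/(1+\delta/2)\}$, which surrounds $J$, we have $|Q|\le Cn^{-1/2}$.

For $s$ outside $\Gamma$ let

$$Q_1(s)=\frac1{2\pi i}\oint_\Gamma\frac{Q(z)}{s-z}\,dz .$$

Then $Q-Q_1$ extends analytically to $H$ and is $O(1/|s|)$ at infinity. It belongs to the Hardy space $H^2$, so its $L^2$ norm on $\operatorname{Re}s=\varrho$ is at most its norm on the imaginary axis. For small fixed $\varrho$, we have $|Q_1(s)|\le Cn^{-1/2}/(1+|s|)$ on both lines. Plancherel's theorem yields

$$\|Q(\varrho+i\,\cdot)\|_2\le C(\|F\|_2+n^{-1/2}).$$

Since $|\Phi'(x+iy)|\le\Phi'(x)$ for $0\le x<t_0$, we have $\operatorname{Re}\Phi(\varrho+iy)\le\Phi(\varrho)$. A second use of Plancherel's theorem gives

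$$\|Fe^{\varrho w}\|_2\le Ce^{T\Phi(\varrho)}(\|F\|_2+n^{-1/2}).$$

Choose $\varrho$ so small that $(1+\delta/2)\Phi(\varrho)\le(1+3\delta/4)\varrho$. Then $T\Phi(\varrho)-\varrho w_*\le-cL$. □

LEMMA A.3. *In the unrestricted case let $q=D\Delta$ and $R_*=(v_1L/K)^{1/2}$. Then $\|q\|_\infty+\|q^\wedge\|_\infty\le L^C\eta$, and*

$$\int_{|\xi|>(1+\delta)W}|q^\wedge(\xi)|\,d\xi\le n^{-c}\eta,\qquad\int_{|x|>(1+\delta)R_*}e^{3|x|}q(x)^2dx\le n^{-c}\eta^2 .$$

PROOF. By (2.1), $q(x)=\int\phi_v(x-a)\,d\lambda(a,v)$, where $\lambda$ has bounded support and bounded variation. Using (A.4) on $[-R,R]$ and normal tails outside, $|q|+|q'|\le L^C\eta(1+|x|)^{-3}$. Hence $q^\wedge$ and its derivative are bounded by $L^C\eta$.

With $w=\xi^2/2$, write $q^\wedge(\xi)=F_0(w)-i\xi F_1(w)$, where

$$F_0(w)=\int\cos(a\xi)e^{-vw}d\lambda,\qquad F_1(w)=\int\frac{\sin a\xi}{\xi}e^{-vw}d\lambda .$$

Both have the form in Lemma A.2(b) with $J=[v_0,v_1]$, for which $L/(2\gamma)=W^2/2$. Both are bounded by $\min(L^C\eta,Ce^{-cw})$, so $\|F_j\|_2\le L^C\eta$. The first integral bound follows from that lemma and the Cauchy–Schwarz inequality.

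For the second, use $\phi_v(x-a)=\phi_v(a)e^{ax/v}e^{-x^2/(2v)}$ and split $e^{ax/v}$ into its even and odd parts. This gives $q(x)=F_0(w)+xF_1(w)$ with $w=x^2/2$. These $F_j$ have the form in Lemma A.2(b) with $J=[1/v_1,1/v_0]$, for which $L/(2\gamma)=R_*^2/2$. They are again bounded by $\min(L^C\eta,Ce^{-cw})$. Apply the lemma, noting that

$$(1+|x|)e^{3|x|}\le e^{C\sqrt L}e^{2\varrho(w-w_*)}\qquad\text{for } w\ge w_*.\qquad\square$$

We now construct perturbations. Call a real function $\psi=\psi_n$ *attainable* if there is a real function $b$ on $\Theta$ with

$$\|b\|_\infty\le n^{1/2-c},\qquad\int_\Theta b=\int_\Theta e^{\mu+v/2}b=0,$$

such that $\psi^*=\int_\Theta g(\cdot\,;\mu,v)\,b\,d\mu\,dv$ differs negligibly from $\psi$ in $C^2(\mathcal X)$.

LEMMA A.4. *If $u_0,u_1$ are real and bounded by $n^{1/2-c}$, the following functions are attainable:*

$$\int_{v_0}^{v_1}\{u_0(v)\phi_v(x)+u_1(v)\phi_v'(x)\}\,dv,\qquad\int_{1/v_1}^{1/v_0}\{u_0(t)+xu_1(t)\}e^{-tx^2/2}dt .$$

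PROOF. The substitution $t=1/v$ reduces the second form to the first.

Let $\Lambda_m(z,\mu)$ be the reproducing kernel of the polynomials of degree at most $m=\lceil8L/\ln L\rceil$ for the weight $(M^2-\mu^2)^2$ on $[-M,M]$. Put $\vartheta(z,\mu)=(M^2-\mu^2)^2\Lambda_m(z,\mu)$. Orthonormal Gegenbauer polynomials grow at most exponentially in the degree on compact sets. So $\vartheta$ and its derivatives of any fixed order are at most $C^m=n^{o(1)}$ for bounded complex $z$.

By (2.1), $e^x\phi_v(x-z)$ and its first two $x$-derivatives are entire in $z$ and bounded by $Ce^{C|z|^2}$, uniformly in real $x$ and in $v$. Their Taylor polynomials of degree $m$ in $z$ have error $n^{-4+o(1)}$ on any fixed disc. Define

$$b_z(\mu,v)=e^{-z-v/2}(\partial_\mu^2+\partial_\mu)\vartheta(z,\mu).$$

Integration by parts in $\mu$ has no boundary terms, and gives $\int b_z\,d\mu=\int e^\mu b_z\,d\mu=0$. With (2.1) and the reproducing property, it also gives

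$$\int g(x;\mu,v)b_z\,d\mu=e^{-z-v/2}\int\vartheta(z,\mu)e^x\phi_v(x-\mu)\,d\mu=\phi_v(x-z-v)+O(n^{-3}).$$

The error bound holds in $C^2(\mathbb R)$ and, by Cauchy's estimate, survives differentiation in $z$. Take $b=\{u_0(v)b_z-u_1(v)\partial_zb_z\}|_{z=-v}$. □

LEMMA A.5. *Fix a real $\chi\in C_c^\infty(\mathbb R)$. In both cases $\psi(x)=\chi(x)\cos(\xi_0x+\theta)$ is attainable, uniformly in $\theta$ and in $\xi_0\in[\delta W,(1-\delta)W]$.*

PROOF. *Unrestricted case.* Multiply $\psi^\wedge$ by a fixed smooth function of $|\xi|/W$ that equals one on $[3\delta/4,1-3\delta/4]$ and is supported in $[\delta/2,1-\delta/2]$. Since $\chi^\wedge$ decays rapidly, this changes $\psi$ negligibly in $C^2(\mathbb R)$.

Write the product as $F_0(w)+i\xi F_1(w)$ with $w=\xi^2/2$ and real $F_j$. Its $\xi$-derivatives of each order are bounded, and $d/dw=\xi^{-1}d/d\xi$. So both $F_j$ satisfy Lemma A.2(a), with $J=[v_0,v_1]$ and $\delta/2$ in place of $\delta$. Since $\phi_v^\wedge=e^{-vw}$ and $(\phi_v')^\wedge=i\xi e^{-vw}$, Fourier inversion and Lemma A.4 give the claim.

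*Restricted case.* Write $[1/v_1,1/v_0]=[\bar t-d,\bar t+d]$ and $\psi_1=e^{\bar tx^2/2}\psi$. Then $\|\psi_1^\wedge\|_1\le C$, and removing the frequencies above $(1-3\delta/4)W$ changes $\psi_1$ negligibly in $C^2$.

For each remaining frequency $\xi$, bound $e^{i\xi x}$ on the Bernstein ellipse of $[-R,R]$ with parameter $e^s$. Its $l$th Chebyshev coefficient is then at most

$$2\exp\{(1-3\delta/4)k\sinh s-ls\}.$$

Take $s>0$ small and truncate at $m=\lfloor(1-\delta/2)k\rfloor$. The error is $O(e^{-ck})$ in $C^2[-R,R]$. We obtain a real polynomial $P=\sum a_lx^l$ of degree at most $m$ that differs negligibly from $\psi_1$ in $C^2[-R,R]$. By (A.2) and Cauchy's estimate, $|a_l|\le Ce^mR^{-l}$.

For $j=0,1$, let $u_j$ be the polynomial of degree at most $3\lceil k\rceil$ with

$$\frac1{l!}\int_{-d}^d(-\tau/2)^lu_j(\tau)\,d\tau=a_{2l+j},\qquad0\le l\le3\lceil k\rceil .$$

The prescribed moments vanish for $l>m/2$ and are at most $C^k(k/R^2)^{m/2}$ otherwise. Expand $u_j$ in Legendre polynomials, whose coefficients grow at most exponentially in the degree. By (A.1), $\sup_{[-d,d]}|u_j|\le n^{1/2-\delta/4+o(1)}$. Expanding the exponential, we get for complex $|x|\le2R$

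$$\Big|\int_{-d}^d\{u_0(\tau)+xu_1(\tau)\}e^{-\tau x^2/2}d\tau-P(x)\Big|\le\sqrt n\,(CR^2/k)^{3k}=n^{-5/2+o(1)} .$$

Cauchy's estimates give the same bound for two derivatives on $[-R,R]$. Multiply by $e^{-\bar tx^2/2}$ and apply Lemma A.4. □

PROOF OF THEOREMS 3.1 AND 3.2. *Lower bounds.* Let $\ell=|I|$. Let $e_j$ run through the functions $\sqrt{2/\ell}\cos\xi x$ and $\sqrt{2/\ell}\sin\xi x$ with $\xi\in(2\pi/\ell)\mathbb Z\cap[\delta W,(1-\delta)W]$, and let $\xi_j$ be the frequency of $e_j$. These $O(W)$ functions are orthonormal on $I$. The sum

$$\Xi=\sum_j\xi_j^4e_j(x)^2\sim\{(1-\delta)^5-\delta^5\}\frac{W^5}{5\pi}\tag{A.5}$$

does not depend on $x$.

Fix a nonnegative $\chi\in C_c^\infty(I)$ and apply Lemma A.5 to $\psi_j=\chi e_j$. This gives $\psi_j^*$ and $b_j$, with $\|b_j\|_\infty\le n^{1/2-c_0}$ for some $c_0>0$. Let $G_0$ have a density bounded away from zero on $\Theta$, and put

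$$dG_\theta=dG_0+\sum_j\theta_jb_j\,d\mu\,dv,\qquad|\theta_j|\le\alpha=n^{-1/2+c_0/2}.$$

Each $G_\theta$ lies in $\mathcal G$ and has the same forward price as $G_0$. Give the $\theta_j$ independent priors with density $\alpha^{-1}\cos^2(\pi\theta_j/2\alpha)$, whose Fisher information is $\pi^2/\alpha^2$.

For any design, the logarithmic derivative in $\theta_j$ of the joint density of parameters and data is

$$S_j=\nu^{-2}\sum_i\varepsilon_i\psi_j^*(x_i)+(\text{prior score of }\theta_j).$$

Given $\theta$, the terms of the sum are martingale differences. Let $\hat q$ be an estimate with finite Bayes risk $r_n$. Integration by parts in $\theta_j$ gives $E[\{\hat q(x)-Dg_{G_\theta}(x)\}S_j]=D\psi_j^*(x)$ for almost every $x\in I$.

Let $a$ be continuous on $\bar I$ and put $a_j=-\xi_j^2ae_j$. Multiply the last identity by $a_j$, sum over $j$, integrate, and apply the Cauchy–Schwarz inequality:

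$$\Big(\sum_j\int_Ia_jD\psi_j^*\Big)^2\le r_n\int_I\omega^{-1}E\Big(\sum_ja_jS_j\Big)^2 .\tag{A.6}$$

On $I$ we have $D\psi_j^*=-\xi_j^2\chi e_j+O(W)$, so the sum on the left is $\Xi\int a\chi+O(W^4)$. On the right, the prior scores and the replacement of $\psi_j^*$ by $\psi_j$ each contribute $o(n)$ to the integral. That integral therefore equals

$$\nu^{-2}\sum_iE\,\Upsilon(x_i)+o(n),\qquad \Upsilon(y)=\chi(y)^2\int_I\frac{a(x)^2}{\omega(x)}\Big(\sum_j\xi_j^2e_j(x)e_j(y)\Big)^2dx,$$

uniformly over designs.

Take $a=\sqrt\omega$ and $\chi\le1$. Orthonormality in $x$ gives $\Upsilon\le\Xi$ everywhere. Hence, for every design,

$$r_n\ge(1+o(1))\frac{\nu^2\Xi}{n}\Big(\int\chi\sqrt\omega\Big)^2 .$$

Let $n\to\infty$, and then let $\chi\uparrow1_I$ and $\delta\downarrow0$. Since $\int_I\sqrt\omega=\int_\Omega S^{-5/2}dS$, this proves the lower bounds in Theorems 3.1(i) and 3.2.

For Theorem 3.1(ii), take $a=\omega/\sqrt p$ and $\chi\le p^{-1/2}$. Orthonormality in $y$ gives $E\,\Upsilon(x_i)\le\Xi\int_I\omega/p$. Letting $\chi\uparrow p^{-1/2}1_I$ in the bound from (A.6) gives the constant $\int_I\omega/p=\int_\Omega S^{-5}\rho(S)^{-1}dS$.

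*Upper bounds.* We use (2.5). In the unrestricted case let $p_n=p$ be as in Theorem 3.1(ii). In the restricted case assume $R\to\infty$, take a continuous density $p\ge c/(1+x^2)$, and let $p_n$ be its normalized restriction to $[-R,R]$. Put $\Delta=\tilde g-g_G$. By Lemma A.1, $E\eta^2\le n^{-1+o(1)}$ in the first case and $E\eta^2\le L^C/n$ in the second.

Given the first $N$ observations, the variance of $\hat q(x)$ is at most

$$\frac{\nu^2+C\eta^2}{n-N}\int\frac{(Dh)(u)^2}{p(x-u)}\,du .$$

Let $s(z)=\sin z/(\pi z)$. Since $1\le\beta=o(B^2)$, the function $B^{-3}(Dh)(z/B)$ tends to $s''(z)$ and is bounded by $C(1+|z|)^{-1}e^{-z^2/(2B^2)}$. Also $e^{-u^2}/p(x-u)$ is bounded for $x\in I$ and $u\in\mathbb R$, and $\int(s'')^2=1/(5\pi)$. By dominated convergence, the variance contributes at most

$$(1+o(1))\frac{\nu^2B^5}{5\pi n}\int_I\frac\omega p\tag{A.7}$$

to the risk. The conditional bias is

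$$\mathrm{bias}(x)=D\Delta(x)-\int_{\mathcal X}(Dh)(x-y)\Delta(y)\,dy .$$

We show that its mean square is $o(1/n)$, uniformly in $x\in I$ and $G$.

In the unrestricted case the bias is $q-h*q$ with $q=D\Delta$. The transform $h^\wedge$ is the convolution of $1_{[-B,B]}$ with the $N(0,2)$ density. So $0\le h^\wedge\le1$, and $1-h^\wedge\le2e^{-\delta^2W^2}$ for $|\xi|\le(1+\delta)W$. Lemma A.3 gives $|\mathrm{bias}|\le n^{-c}\eta$, which suffices.

In the restricted case let $P=P_m$ with $m=\lceil(1+\delta)k\rceil$, and put $Q=DP$. By (A.1) and (A.3), replacing $\Delta$ by $P$ changes the bias by at most $n^{-1/2-\delta/3}$. By Markov's inequality and (A.2),

$$|P(z)|+|Q(z)|\le L^C\eta\,e^{m\Psi(z/R)} .$$

For $x\in I$ and $|y|>R$ we have $m|y|/R-\beta(x-y)^2/2\le-W|y|$, because $\beta R=W\sqrt R$ and $R\to\infty$. Extending the integral from $\mathcal X$ to $\mathbb R$ thus costs at most $L^C\eta e^{-W}$. What remains is

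$$Q(x)-h*Q(x)=\frac1{2\pi}\int_{|\xi|>B}Q_x^\wedge(\xi)\,d\xi,\qquad Q_x(u)=Q(x+u)e^{-\beta u^2}.$$

Moving the line of integration by one unit gives

$$|Q_x^\wedge(\xi)|\le e^{-|\xi|+\beta}\int|Q(x+u\pm i)|e^{-\beta u^2}du .$$

For a small fixed $\epsilon>0$ and $|u|\le\epsilon R$, we have $m\Psi((x+u\pm i)/R)\le(1+3\delta/2)W$. For $|u|>\epsilon R$,

$$m\Psi((x+u\pm i)/R)-\beta u^2\le4W|u|-\epsilon W\sqrt R\,|u|\le-|u| .$$

As $\beta=o(W)$, it follows that $|Q_x^\wedge(\xi)|\le L^C\eta\,e^{(1+2\delta)W-|\xi|}$. Hence $|\mathrm{bias}|\le L^C\eta e^{-\delta W}+n^{-1/2-\delta/3}$, which again suffices.

The risk is therefore bounded by (A.7). Letting $\delta\downarrow0$ proves Theorem 3.1(ii). Among continuous densities with $p\ge c/(1+x^2)$ for some $c>0$, the infimum of $\int_I\omega/p$ is $(\int_I\sqrt\omega)^2$. It is approached by taking $p$ proportional to $\sqrt\omega$ on $I$, with little mass elsewhere. This completes the proofs of Theorems 3.1(i) and 3.2. □

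PROOF OF THEOREM 3.3. We are in the restricted case with a fixed $R$, so $W\sim L/(R\ln L)$. The log strike density $p$ is smooth and bounded below on $I$. Take $\delta=1/4$, the functions $e_j$ above, and a nonzero $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$. Put

$$\psi_j=\{(\chi e_j)''+(\chi e_j)'\}/p=-\xi_j^2\chi e_j/p+O(W).$$

Each $\psi_j$ is a sum of boundedly many functions covered by Lemma A.5, with fixed envelopes and coefficients $O(W^2)$. So the $\psi_j$ are uniformly attainable. For some $c_1>0$ and $\alpha=n^{-1/2+c_1}$, the functions $g_{G_0}\pm\alpha\psi_j^*$ are then price functions of members of $\mathcal G$.

Let $\Delta$ be the least squares error and $\langle\cdot,\cdot\rangle_n$ the empirical inner product. Least squares is a projection onto a convex set, so $\langle\varepsilon-\Delta,\pm\alpha\psi_j^*-\Delta\rangle_n\le0$. By Lemma A.1,

$$\alpha\max_j|\langle\varepsilon-\Delta,\psi_j^*\rangle_n|\le\langle\varepsilon,\Delta\rangle_n=O_p(L/n).$$

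The $O(W)$ functions $\psi_j^*-\psi_j$ are deterministic and uniformly negligible, and $\langle\Delta,\Delta\rangle_n=O_p(L/n)$. Consequently, with $Z_j=\langle\varepsilon,\psi_j\rangle_n$,

$$\max_j|\langle\Delta,\psi_j\rangle_n-Z_j|=o_p(n^{-1/2}).$$

The difference between $\langle\Delta,\psi_j\rangle_n$ and $\int\Delta\psi_jp$ is at most $\int|(\Delta\psi_j)'|$ times the Kolmogorov distance between the empirical and true design distributions. By (A.4) and Lemma A.1, this is $O_p(L^C/n)$ uniformly in $j$. Integration by parts gives $\int\Delta\psi_jp=\int\chi e_jD\Delta$. Bessel's inequality now yields

$$\int_I(D\Delta)^2\ge\sum_j\Big(\int\chi e_jD\Delta\Big)^2\ge\frac12\sum_jZ_j^2-o_p(W/n).$$

Given the strikes, $(Z_j)$ is centered normal with covariance $\nu^2\Sigma_n/n$, where $\Sigma_n$ is the empirical Gram matrix of the $\psi_j$. Its entries differ from those of $\Sigma=(\int\psi_j\psi_lp)_{j,l}$ by $O_p(L^Cn^{-1/2})$ uniformly. Orthonormality of the $e_j$ and (A.5) give

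$$\operatorname{tr}\Sigma=\Xi\int\chi^2/p+O(W^4),\qquad\|\Sigma\|_{\mathrm{op}}=O(W^4).$$

The conditional variance of $\sum Z_j^2$ is thus $O_p(1/W)$ times its squared conditional mean. Hence $\sum Z_j^2\ge cW^5/n$ with probability tending to one. Since $\omega$ is bounded below on $I$, the result follows from (2.2). □

PROOF OF THEOREM 3.4. For Cauchy log strikes and least squares on all the data, Lemma A.1 gives $E\eta^2\le L^C/n$. Split the integral in (2.2) at $|x|=(1+\delta)R_*$. By Lemma A.3,

$$E\int_{\mathbb R}\omega\,(D\Delta)^2\le L^Cn^{-1}e^{3(1+\delta)R_*}.$$

For the lower bound, take a nonzero $\chi\in C_c^\infty((1-2\delta,1-\delta))$ with $0\le\chi\le1$, and put $\psi(x)=\chi(x^2/R_*^2)$. Apply Lemma A.2(a) to $F(w)=\chi(2w/R_*^2)$ with $J=[1/v_1,1/v_0]$. Together with Lemma A.4, it shows that $\psi$ is attainable by some $b$.

With $G_0$ uniform on $\Theta$, the measures $dG_\pm=dG_0\pm n^{-1/2}b\,d\mu\,dv$ belong to $\mathcal G$. Their prices differ by at most $4n^{-1/2}$ at every strike. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $8/\nu^2$ for every design. Le Cam's two-point bound [Tsybakov (2009), Theorem 2.2] then gives

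$$\mathcal R_n((0,\infty),\infty)\ge\frac cn\int\omega\,(D\psi^*)^2 .$$

On $[-R_*,-\sqrt{1-2\delta}\,R_*]$ we have $D\psi^*=-\psi'+O(R_*^{-2})$, so the integral of $(D\psi^*)^2$ over this interval is at least $c/R_*$. On the same interval $\omega\ge\exp(3\sqrt{1-2\delta}\,R_*)$. Since $\delta$ is arbitrary and $R_*=\bar\sigma\sqrt{L/K}$, the two bounds prove the theorem. □
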